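# Solution of the Minimax Problem for the Length and the Measure of Informativeness of a Noisy Contour

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed plane contour with $n$ ordered vertices is observed in independent Gaussian noise of known level $\sigma$. We determine how accurately any method can recover its length and its measure of informativeness by length. For contours of total curvature at most $\pi k$, $2\le k\le n$, the minimax mean absolute error for the length is $\sigma k\log(en/k)/\sqrt{\log n}$, up to absolute constants. Nothing is assumed about smoothness, edge lengths or smallness of the noise. One estimator attains this order for all $k$. It also has minimax order on every class defined by bounds on the length lost in $k$-point representations, and it is consistent for every continuous closed curve sampled on a uniform parameter grid. For $k$ below a small constant times $n$, we also find the order of the minimax loss in extracting the $k$ most informative points.

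**Keywords:** Image processing, Feature extraction, Measure of informativeness, Total curvature, Minimax estimation.

## 1 Introduction

Let $X$ be a closed contour with $n$ vertices. A recognition system usually keeps only a subset $A$ of them, called a polygonal representation. The information retained is described by a monotone set function [3], the basic example being $\mu(A)=L(A)/L(X)$, where $L$ is length. Lepskiy [15] posed the problem of finding a representation that is both informative and stable under noise. He obtained asymptotic formulas for the mean and variance of $\mu(A)$ computed from noisy vertices, when the noise is small compared with the edges.

These formulas describe one particular way of measuring a contour, and that way fails when vertices are dense. With Gaussian noise of level $\sigma$, the noisy polygon has expected length at least $\sqrt\pi\,n\sigma$, whatever $X$ is. The underlying question is what balance between informativeness and stability any method can achieve. We answer it, up to absolute constants, for the Gaussian model of [15] with known $\sigma$. Put
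$$r_n(k)=\frac{k\log(en/k)}{\sqrt{\log n}},$$
and let $\kappa(A)$ be the total curvature of $A$. We construct an estimator $\hat L$ such that, for every contour,
$$\mathbf E|\hat L-L(X)|\le\min_{A}\big\{L(X)-L(A)+C\sigma\,r_n(\kappa(A)/\pi)\big\}.\tag{1}$$
The difference $L(X)-L(A)$ is the information lost by $A$, and the last term is the price of its instability. We prove that (1) is optimal in the minimax sense for every prescribed profile of lost information (Theorem 2). We then treat the measure $\mu$ itself, densely sampled curves, and the extraction of $k$ points.

Length estimation for digitized contours was studied in [9], and multiscale processing of noisy contours in [10], [13]. The closest statistical results concern $L_1$-type norms [14], [4], [11]. In particular, Collier, Comminges and Tsybakov [7] found the rate for the $\ell_1$-norm of a $k$-sparse vector. It changes form at $k=\sqrt n$. Our rate has no such change, because monotone pieces of a contour can conceal its bends. One-sided constraints produce related effects in [5]. Piecewise monotone sequences were studied in [17] under a different loss, the error in the sequence itself. To our knowledge, the minimax risk was not known even for contours on a line, where length is the total variation of such a sequence.

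We take unbiased estimation of a smooth approximant and the method of two priors from [14], [4], and the one-sided point of view from [8]. Splitting length into defects of the triangle inequality recalls [12]. The new ingredients are an approximant whose upward error is exponentially small, a way to follow bends across scales, and explicit priors with very little mass on the negative half-line.

## 2 Measure of Informativeness by Length and Total Curvature

A contour is a cyclic sequence $X=(x_1,\dots,x_n)$ of points in $\mathbb R^2$, $n\ge4$. Points may coincide. We observe
$$Y_i=x_i+\sigma\xi_i,\qquad i=1,\dots,n,$$
where the $\xi_i$ are independent standard normal vectors and $\sigma>0$ is known. A nonempty set $A$ of indices is identified with the closed polygon through the corresponding points $x_i$ and is called a subcontour. Unless stated otherwise, $C,c$ are positive absolute constants and $\asymp$ means equality up to such constants. We write $x_\pm=\max(\pm x,0)$.

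After merging consecutive equal points of $A$, let $\alpha(x)\in[0,\pi]$ be the angle between the two edges at $x$. The total curvature and the *bend number* are
$$\kappa(A)=\sum_{x\in A}(\pi-\alpha(x)),\qquad b(A)=\kappa(A)/\pi.$$
If $A$ reduces to one point, put $b(A)=2$. Note that otherwise $b(A)\asymp\sum\cos(\alpha(x)/2)$. The squares of these cosines appear in the variance formula of [15].

A real cyclic sequence $\theta$ is a contour on a line. Its length is $V(\theta)=\sum_a|\theta_{a+1}-\theta_a|$. If $\theta$ is not constant, $b(\theta)$ is the number of its turning points, that is, of cyclic sign changes among its nonzero increments. Let $A_u$ be the projection of $A$ on a uniformly distributed unit vector $u$. The identities below are due to Cauchy and to Milnor [16].

**Lemma 1.** *We have*
$$L(A)=\tfrac\pi2\,\mathbf E_uV(A_u),\qquad b(A)=\mathbf E_u\,b(A_u),\qquad 2\le b(A)\le\max(2,|A|).$$
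*The bend number does not increase when we pass to a subcontour, or replace consecutive blocks of points by their means.*

*Proof.* We have $\mathbf E_u|\langle v,u\rangle|=2|v|/\pi$. The projections of the two edges at $x$ have opposite signs with probability $(\pi-\alpha(x))/\pi$. This proves the displayed relations.

It suffices to prove the last assertion on a line. For nonconstant $\theta$, $b(\theta)$ is the greatest length of a cyclic subsequence that goes alternately up and down, which settles the case of subcontours. An alternating sequence of block means gives such a subsequence if we take the largest term of each upper block and the smallest term of each lower block. ∎

For $m\ge4$ we define $r_m(k)$ as above for real $k\in[2,m]$, and put $r_m(k)=r_m(m)$ for $k>m$. Differentiation shows that $r_m(k)$ is nondecreasing in both arguments and concave in $k$, and that $r_m(k)/k$ is nonincreasing. Also $r_m(k)\ge1$, and $r_N(k)\le2r_n(k)$ for $k\le n\le N\le2n$.

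## 3 Estimation of the Variation Lost on One Scale

Let $\theta\in\mathbb R^m$ be cyclic, with $m\ge8$ even, and put $d_a=\theta_{a+1}-\theta_a$. The sequence $\theta'_i=(\theta_{2i-1}+\theta_{2i})/2$ has increments
$$d'_i=\tfrac12d_{2i-1}+d_{2i}+\tfrac12d_{2i+1}.$$
Call $\theta_{[i]}=(\theta_{2i-1},\dots,\theta_{2i+2})$, $1\le i\le m/2$, the $i$-th *cell*. Define the *defect* of $z\in\mathbb R^4$ by
$$D(z)=\tfrac12|z_2-z_1|+|z_3-z_2|+\tfrac12|z_4-z_3|-\tfrac12|z_3+z_4-z_1-z_2|.$$
Then $D\ge0$ and $|D(z)-D(z')|\le2\|z-z'\|_1$. Write $S_I(\theta)=\sum_{i\in I}D(\theta_{[i]})$, and write $S(\theta)$ for the sum over all cells. Each odd increment occurs in two cells, so
$$V(\theta)=V(\theta')+S(\theta).\tag{2}$$

Let $V_k(\theta)$ be the maximum of $\sum_a\varepsilon_ad_a$ over sequences of signs with at most $k$ cyclic sign changes. For a subsequence $\theta_A$ with $b(\theta_A)\le k$,
$$V(\theta_A)\le V_k(\theta)\le V(\theta).\tag{3}$$
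Indeed, give all increments between two consecutive points of $A$ the sign of the corresponding increment of $\theta_A$. If that increment is zero, keep the preceding sign.

**Lemma 2.** *There is a set $I$ of at most $k$ cells such that $V_k(\theta)\le V_k(\theta')+S_I(\theta)$.*

*Proof.* Take signs $\varepsilon$ attaining $V_k(\theta)$. Then $V_k(\theta)$ is the sum over $i$ of
$$\tfrac12\varepsilon_{2i-1}d_{2i-1}+\varepsilon_{2i}d_{2i}+\tfrac12\varepsilon_{2i+1}d_{2i+1}.$$
Let $I$ consist of the cells where the three signs are not all equal. Each sign change lies in exactly one cell, so $|I|\le k$.

For $i\notin I$ the term equals $\varepsilon'_id'_i$, with $\varepsilon'_i=\varepsilon_{2i}$. For $i\in I$ it is at most $D(\theta_{[i]})+|d'_i|$. Both signs occur in such a cell, so we can choose $\varepsilon'_i$ among its three signs with $\varepsilon_i'd_i'=|d_i'|$. The sequence $\varepsilon'$ is read from $\varepsilon$ in cyclic order, possibly with repetitions. Hence it has at most $k$ sign changes. ∎

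We use two standard facts.

- *Bernstein's inequality* [1]. If $w$ is entire of exponential type $\tau$ and integrable on $\mathbb R$, then $\|w^{(p)}\|_1\le\tau^p\|w\|_1$.
- *Gaussian concentration* [2]. A $\Lambda$-Lipschitz function of a standard normal vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\Lambda^2)}$.

**Lemma 3.** *Let $q\ge2$ be an integer and $\tau>0$. There is a function $\hat g$ on $\mathbb R^4$, with first partial derivatives bounded by $2e^{2\tau^2}$, such that for a standard normal vector $\xi$ and all $z$,*
$$\big(D(z)-170q/\tau\big)_+\le\mathbf E\,\hat g(z+\xi)\le D(z)+16e^{-q}/\tau.$$

*Proof.* Put $a=\tau/(2q)$. Let $W_1,\dots,W_4$ be independent with density $w(x)$ proportional to $(\sin(ax)/(ax))^{2q}$. This density has exponential type $\tau$. Since $\sin x/x\ge4/5$ on $[-1,1]$,
$$\mathbf E(|aW_1|-5)_+\le(5/4)^{2q}\int_5^\infty x^{1-2q}dx=\frac{25\cdot16^{-q}}{2q-2}.$$
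With $t=10q/\tau$ this gives $\mathbf E(|W_1|-t)_+\le50\cdot16^{-q}/\tau\le2e^{-q}/\tau$.

Put $g(z)=\mathbf E(D(z+W)-8t)_+$. We have $|D(z+W)-D(z)|\le8t+Z$, where $Z=2\sum_l(|W_l|-t)_+$ and $\mathbf EZ\le16e^{-q}/\tau$. Therefore
$$\big(D(z)-16t-\mathbf EZ\big)_+\le g(z)\le D(z)+\mathbf EZ,$$
and $g$ satisfies the required bounds.

It remains to represent $g$ as a Gaussian mean. Apply one derivative to the Lipschitz function $(D-8t)_+$ and the others to the density of $W$. Bernstein's inequality gives $|\partial^\beta g|\le2\tau^{|\beta|-1}$ for $|\beta|\ge1$. Define
$$\hat g=\sum_{p\ge0}\frac{(-1/2)^p}{p!}\Delta^pg,$$
where $\Delta$ is the Laplacian in $\mathbb R^4$. Then $|\partial^\beta\hat g|\le2\tau^{|\beta|-1}e^{2\tau^2}$ for $|\beta|\ge1$. The Taylor series of $\hat g$ can thus be integrated term by term, and
$$\mathbf E\,\hat g(z+\xi)=\sum_{p,p'\ge0}\frac{(-1/2)^p(1/2)^{p'}}{p!\,p'!}\Delta^{p+p'}g(z)=g(z),$$
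the double series being absolutely convergent. ∎

**Proposition 1.** *Let $y=\theta+s\xi$, with $\xi$ standard normal in $\mathbb R^m$. There is a function $\hat S(y)\ge0$, depending only on $m$ and $s$, such that for every $\theta$, every $k\ge2$ and every set $I$ of at most $k$ cells,*
$$\mathbf E(\hat S-S(\theta))_+\le Cs/m,\qquad\mathbf E(S_I(\theta)-\hat S)_+\le Cs\,r_m(k).$$

*Proof.* We may assume $s=1$ and $k\le m$. Put $t=2\sqrt{\log m}$ and
$$G_0=\sum_i(D(y_{[i]})-8t)_+ .$$
Each coordinate occurs in two cells. Hence
$$S_I-16tk-Z\le G_0\le S+Z,\qquad Z=4\sum_a(|\xi_a|-t)_+,\qquad\mathbf EZ\le4/m.\tag{4}$$

Next put $\tau=\frac14\sqrt{\log m}$. For integers $2\le q\le\frac14\log m$, if there are any, take $\hat g_q$ from Lemma 3 and set
$$G_q=\sum_i\hat g_q(y_{[i]}),\qquad a_q=me^{-q}/\tau.$$
Then
$$S_I-170kq/\tau\le\mathbf EG_q\le S+8a_q.\tag{5}$$
Since $e^{2\tau^2}=m^{1/8}$, the function $G_q$ is $4m^{5/8}$-Lipschitz, while $a_q\ge m^{3/4}/\tau$. Gaussian concentration gives
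$$\mathbf E(|G_q-\mathbf EG_q|-a_q)_+\le Cm^{5/8}\exp\Big(-\frac{m^{1/4}}{2\log m}\Big)\le Cm^{-2}.\tag{6}$$

Let $\hat S$ be the largest of $G_0$ and the numbers $G_q-9a_q$. Bounding the positive part of a maximum by the sum of positive parts, we obtain the first assertion from (4)–(6).

For the second, take $q=\lceil\log(m/k)\rceil+2$, so that $q\le3\log(em/k)$. If $q\le\frac14\log m$, then $a_q\le k/\tau$, and (5), (6) give
$$\mathbf E(S_I-\hat S)_+\le170kq/\tau+10a_q+Cm^{-2}\le Cr_m(k).$$
Otherwise $r_m(k)\ge k\sqrt{\log m}/12$, and (4) suffices. ∎

## 4 Estimation of the Length of a Noisy Contour

### 4.1 Construction and Accuracy of the Estimator

Let $N=2^J$ be the least power of two with $N\ge n$. Repeat each of the first $N-n$ points of $X$ twice in succession, and call the result $X^0$. For $0\le j\le J-2$, let $X^j$ be the contour formed by the means of consecutive blocks of $2^j$ points of $X^0$. It has $m_j=N/2^j$ points.

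We obtain observations of $X^0$ by the usual duplication device [18]. Take independent standard normal vectors $\zeta_i$. Replace $Y_i$ by the pair $Y_i\pm\sigma\zeta_i$ if $x_i$ is repeated, and by $Y_i+\sigma\zeta_i$ otherwise. The resulting contour $Y^0$ is $X^0$ plus independent Gaussian noise of level $\sqrt2\sigma$.

For $y\in\mathbb R^N$, let $y^l$ be its sequence of means over blocks of length $2^l$. Let $\hat S_l$ be the function of Proposition 1 for $m=m_l$ and $s=s_l=2^{(1-l)/2}\sigma$. Define
$$T(y)=V(y^{J-2})+\sum_{l=0}^{J-3}\hat S_l(y^l),\qquad\hat L=\tfrac\pi2\,\mathbf E_{u,\zeta}\,T(Y^0_u).$$
Thus $\hat L\ge0$ is a function of the data and $\sigma$ alone.

**Theorem 1.** *For every contour $X$,*
$$\mathbf E(\hat L-L(X))_+\le C\sigma/\sqrt n.\tag{7}$$
*For every $0\le j\le J-2$ and every subcontour $A$ of $X^j$,*
$$\mathbf E(L(A)-\hat L)_+\le C\sigma2^{-j/2}\,r_{m_j}(b(A)).\tag{8}$$
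*In particular, (1) holds.*

*Proof.* Fix $u$ and put $\theta=X^0_u$, $y=Y^0_u$. Then $y^l$ is $\theta^l$ plus independent normal noise of level $s_l$. The last scale has four points, so
$$\mathbf E|V(y^{J-2})-V(\theta^{J-2})|\le C\sigma/\sqrt N.$$
By (2), $V(\theta)=V(\theta^{J-2})+\sum_lS(\theta^l)$. Proposition 1 gives
$$\mathbf E(T(y)-V(\theta))_+\le C\sigma/\sqrt N+C\sum_ls_l/m_l\le C\sigma/\sqrt N.$$

Now put $k=b(A_u)$. By (3) and repeated use of Lemma 2, there are nonrandom sets $I_l$ of at most $k$ cells such that
$$V(A_u)\le V_k(\theta^j)\le V(\theta^{J-2})+\sum_{l=j}^{J-3}S_{I_l}(\theta^l).$$
The terms of $T$ with $l<j$ are nonnegative. Hence
$$\mathbf E(V(A_u)-T(y))_+\le C\sigma/\sqrt N+C\sum_{l=j}^{J-3}s_l\,r_{m_l}(k)\le C\sigma2^{-j/2}r_{m_j}(b(A_u)).$$

Average both estimates over $u$. Lemma 1, convexity of the positive part and concavity of $r_{m_j}$ give (7) and (8). Taking $j=0$ gives (1). ∎

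### 4.2 Contours That Cannot Be Distinguished

Let $\varphi$ be the standard normal density. For a signed measure $\nu$, write $\|\nu\|=|\nu|(\mathbb R)$. The next measure is nearly invisible in Gaussian noise. Its mass on the negative half-line is bounded, but it changes the mean of $x_-$ by an amount proportional to $q$.

**Lemma 4.** *There is an absolute constant $h\in(0,1/2]$ with the following property. For every integer $q\ge2$ and every $\tau\ge1$ there is a signed measure $\nu$ such that*
$$\nu(\mathbb R)=0,\qquad\|\nu\|\le9^q,\qquad|\nu|((-\infty,0))\le2,\qquad\|\nu*\varphi\|_1\le C8^qe^{-\tau^2/4},$$
$$\int x_-\,d\nu\ge\frac{hq}{2\tau},\qquad\int x_-\,d|\nu|\le\frac{2hq}\tau,\qquad\int x_-^2\,d|\nu|\le\frac{q^2}{\tau^2}.$$

*Proof.* Identify the monomial $z^a$ with the unit mass at $ah$, so that products become convolutions. Put
$$\lambda=z^{-q}(1-z)^qQ(z),\qquad Q(z)=\sum_{p=0}^{q-1}\binom{q+p-1}{p}z^p.$$
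Here $Q(1)=\binom{2q-1}{q}\le4^q$, so $\|\lambda\|\le8^q$. Clearly $\lambda(\mathbb R)=0$. The polynomial $Q$ is the beginning of the power series of $(1-z)^{-q}$, so $\lambda$ equals $z^{-q}$ plus a polynomial in $z$. Thus the restriction of $\lambda$ to $(-\infty,0)$ is the unit mass at $-qh$.

Fix a real even Schwartz function $\psi$ whose Fourier transform $\hat\psi$ equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. The first four derivatives of $\omega^q\hat\psi(\omega)$, and this function itself, are bounded by $C^q$. Hence $|\psi^{(q)}(x)|\le C^q(1+x^2)^{-2}$.

Put $\eta=\lambda*\psi$. Each factor $1-z$ acts as differentiation followed by convolution with the indicator of $[0,h]$. So $\eta$ is the convolution of $\psi^{(q)}$ with a positive measure on $[-q,q]$ of mass at most $(4h)^q$. For an absolute constant $C_1\ge2$, it follows that
$$\int(1+x^2)|\eta(x)|\,dx\le(C_1h)^q.$$
Choose $h=C_1^{-2}$. Since $q\ge2$, the right side is at most $h$. In particular $\int|x\eta(x)|\,dx\le h/2$.

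Let $\nu$ be the image of $\lambda-\eta(x)\,dx$ under $x\mapsto x/\tau$. All assertions except the bound on $\nu*\varphi$ follow from the preceding estimates. Finally, $\nu*\varphi$ is the convolution of the image of $\lambda$ with the function $f$ for which
$$\hat f(\omega)=(1-\hat\psi(\omega/\tau))e^{-\omega^2/2}.$$
This transform vanishes on $[-\tau,\tau]$. Therefore $(1+x^2)|f(x)|\le\|\hat f\|_1+\|\hat f''\|_1\le Ce^{-\tau^2/4}$, which gives the bound. ∎

We also use an elementary fact [19]. Let $v_1,\dots,v_M$ be mutually orthogonal. The total variation distance between $N(\theta,I)$ and the uniform mixture of the laws $N(\theta+v_a,I)$ is at most
$$\frac1{2M}\Big(\sum_a\big(e^{|v_a|^2}-1\big)\Big)^{1/2}.\tag{9}$$

**Proposition 2.** *For integers $2\le k\le n$ there are $\ell\ge\sigma r_n(k)$ and a class $\mathcal H_k$ of contours on a line with the following properties.*

1. *Each $X\in\mathcal H_k$ has $b(X)\le k$ and has a subcontour of at most $k$ points with length $L(X)$. It is a limit of simple plane contours with bend number at most $k$.*
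2. *For $A_0=\{1,n-1\}$ we have $L(A_0)=2\ell\le L(X)\le2\ell+\sigma r_n(k)$ on $\mathcal H_k$.*
3. *For all estimators $\tilde L$ and $\tilde\mu$,*
$$\sup_{\mathcal H_k}\mathbf E|\tilde L-L(X)|\ge c\sigma r_n(k),\qquad\sup_{\mathcal H_k}L(X)\,\mathbf E|\tilde\mu-\mu(A_0)|\ge c\sigma r_n(k).$$

*Proof.* Assume $\sigma=1$. All contours below have the form $x_i=(\theta_i,0)$, with $\theta_1=\theta_n=0$ and $\theta_{n-1}=\ell$.

We construct two priors whose laws of the data are at total variation distance at most $0.1$. With probability at least $0.9$, the first gives $X\in\mathcal H_k$ and $L(X)\le L_*$. With probability at least $0.9$, the second gives $X\in\mathcal H_k$ and $L(X)\ge L_*+\rho$. Here $\rho\ge cr_n(k)$.

This implies property 3. The test that compares $\tilde L$ with $L_*+\rho/2$ has error probabilities summing to at least $0.9$. So under one prior, with probability at least $0.35$, we have $X\in\mathcal H_k$ and $|\tilde L-L(X)|\ge\rho/2$. By property 2, the values of $\mu(A_0)=2\ell/L(X)$ in the two cases are separated by at least $\rho/(8\ell)$. Since $L(X)\ge2\ell$, the same argument applies to $\tilde\mu$.

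Let $k_0\ge12$ be a sufficiently large absolute constant.

*Case $k<k_0$.* Take $\ell=r_n(k)$. The first prior puts $\theta_2=\dots=\theta_{n-1}=\ell$. The second adds
$$t=\sqrt{\log(1+(n-3)/25)}$$
to one uniformly chosen coordinate among $2,\dots,n-2$. Let $\mathcal H_k$ consist of all these contours. By (9), the distance between the laws is at most $0.1$. The lengths differ by $\rho=2t$, and $cr_n(k)\le2t\le r_n(2)$.

Each sequence has two turning points. Perturb it to be strictly monotone between them, and place its two monotone parts on the two halves of a thin ellipse. This approximates it by convex polygons and completes property 1.

*Case $k\ge k_0$.* Put
$$M=\lfloor(n-3)/2\rfloor,\qquad p=\frac k{100n},\qquad q=\lfloor\log_9(1/p)\rfloor,\qquad\tau=4\sqrt{\log n}.$$
Then $n/3\le M\le n/2$, $q\ge2$, and $\frac13\log(en/k)\le q\le3\log(en/k)$. Take $\nu$ from Lemma 4, with positive and negative parts $\nu^\pm$. Since $p9^q\le1$, the measures
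$$P_\pm=p\nu^\pm+(1-p\|\nu\|/2)\delta_0$$
are probability measures. Draw $d_1,\dots,d_M$ independently from $P_-$ for the first prior, and from $P_+$ for the second. For a large number $B$, set $\ell=(M+1)B$ and
$$\theta_{2a}=aB-d_a/2,\qquad\theta_{2a+1}=aB+d_a/2,\qquad a=1,\dots,M.$$
Put $\theta_i=\ell$ for $2M+2\le i\le n-1$.

The data depend on $d_a$ only through the first coordinate of $Y_{2a+1}-Y_{2a}$, which has law $N(d_a,2)$. The distance between the two laws of the data is therefore at most
$$Mp\|\nu*\varphi\|_1\le Cn^{-3}\le0.1.$$

Let $F=2\sum_a(d_a)_-$ and $\rho=Mphq/(2\tau)$. Then $cr_n(k)\le\rho\le r_n(k)/10$. Lemma 4 gives
$$\mathbf E_+F-\mathbf E_-F\ge2\rho,\qquad\mathbf E_\pm F\le8\rho,\qquad\operatorname{Var}_\pm F\le\frac{16\rho^2}{Mph^2}.$$
Under either prior, consider three events.

- We have $|F-\mathbf E_\pm F|\le\rho/2$. This has probability at least $0.95$ by Chebyshev's inequality, since $Mp\ge k_0/300$.
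- At most $k/4$ of the $d_a$ are negative. This has probability at least $0.96$, since their expected number is at most $2Mp\le k/100$.
- We have $\max_a|d_a|<B$. This has probability at least $0.99$ if $B$ is large. We also take $B\ge r_n(k)$.

Let $\mathcal H_k$ consist of the contours for which all three events hold, for one prior or the other. For these contours, the only decreasing steps between $\theta_1$ and $\theta_{n-1}$ are the negative $d_a$. Hence
$$L(X)=2\ell+F\le2\ell+r_n(k),\qquad b(X)\le2+k/2\le k-1.$$
The turning points form a subcontour of full length. The required separation holds with $L_*=2\ell+\mathbf E_-F+\rho/2$.

To obtain simple contours, make the zero steps between $\theta_1$ and $\theta_{n-1}$ slightly positive, and use the points $(\theta_i,\varepsilon i)$. The path from the first point to the last rises strictly and meets the vertical closing edge only at its ends. So the contour is simple. As $\varepsilon\to0$, its bend number tends to $b(X)\le k-1$. ∎

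### 4.3 The Minimax Risk

For a class $\mathcal C$ of contours with $n$ vertices, put
$$R(\mathcal C)=\inf_{\tilde L}\sup_{X\in\mathcal C}\mathbf E|\tilde L-L(X)|.$$
A *profile* is a nonincreasing function $\Phi:\{2,\dots,n\}\to[0,\infty]$ with $\Phi(n)=0$. Let $\mathcal P_\Phi$ be the class of contours that have, for each $k$, a subcontour $A$ with
$$|A|\le k,\qquad L(X)-L(A)\le\Phi(k).$$
Define the larger class $\mathcal C_\Phi$ by requiring $b(A)\le k$ instead of $|A|\le k$.

**Theorem 2.** *(a) For all real $2\le k\le n$,*
$$R(\{X:\kappa(X)\le\pi k\})\asymp\sigma\,\frac{k\log(en/k)}{\sqrt{\log n}}.$$
*The same holds if the class is restricted to simple contours.*

*(b) For every profile $\Phi$,*
$$R(\mathcal P_\Phi)\asymp R(\mathcal C_\Phi)\asymp\min_{2\le k\le n}\{\Phi(k)+\sigma r_n(k)\}.$$

*The constants are absolute, and the single estimator $\hat L$ attains all these orders.*

*Proof.* The upper bounds follow from (1). For the lower bound in (a), use $\mathcal H_{\lfloor k\rfloor}$. By Fatou's lemma, the risk of any estimator is lower semicontinuous in $X$. Property 1 therefore extends the bound to simple contours.

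For (b), let $k$ be the largest integer in $[3,n]$ with $\sigma r_n(k)\le\Phi(k-1)$. If there is none, put $k=2$. We claim that $\mathcal H_k\subset\mathcal P_\Phi$. With $k$ or more points, no length need be lost, by property 1. With $k'<k$ points, the subcontour $A_0$ loses at most $\sigma r_n(k)\le\Phi(k')$, by property 2. This proves the claim, so $R(\mathcal P_\Phi)\ge c\sigma r_n(k)$.

Either $k=n$ and $\Phi(k)=0$, or $\Phi(k)<\sigma r_n(k+1)\le2\sigma r_n(k)$. In both cases the minimum in (b) is at most $3\sigma r_n(k)$. ∎

**Corollary 1.** *For $2\le k\le n$, the measure of informativeness by length satisfies*
$$\inf_{\tilde\mu}\ \sup_{b(X)\le k,\ L(X)>0}\ \max_A\ L(X)\,\mathbf E|\tilde\mu(A)-\mu(A)|\asymp\sigma r_n(k).$$

*Proof.* The lower bound is in Proposition 2. For the upper bound, let $\hat L_A$ be our estimator applied to the points of $A$. If $|A|\le3$, use their noisy length instead. Since $b(A)\le b(X)$, inequality (1) gives $\mathbf E|\hat L_A-L(A)|\le C\sigma r_n(k)$.

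Put $\hat\mu(A)=\hat L_A/\hat L$ if $\hat L_A<\hat L$, and $\hat\mu(A)=1$ otherwise. In both cases
$$L(X)|\hat\mu(A)-\mu(A)|\le|\hat L_A-L(A)|+|\hat L-L(X)|,$$
and the bound follows. ∎

**Example 1.** For convex contours ($k=2$) the minimax error is of order $\sigma\sqrt{\log n}$. For arbitrary contours ($k=n$) it is of order $\sigma n/\sqrt{\log n}$.

The contours of Proposition 2 lie on a line. So $\sigma r_n(k)$ is also the minimax order for the total variation of a real cyclic sequence with at most $k$ turning points. Take $k=n^a$ with fixed $a\in(1/2,1)$. This order is $\sigma k\sqrt{\log n}$, whereas for the $\ell_1$-norm of a $k$-sparse vector it is $\sigma k/\sqrt{\log n}$ [7].

### 4.4 Densely Sampled Curves

Let $\gamma:[0,1]\to\mathbb R^2$ be a continuous closed curve, and let $x_i=\gamma(i/n)$. Its length $L(\gamma)$ and total curvature are the suprema of these quantities over inscribed polygons. In this subsection $\sigma$ is fixed and $n\to\infty$.

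**Theorem 3.** *(a) For every such $\gamma$, $\hat L\to L(\gamma)$ in probability, including the case $L(\gamma)=\infty$.*

*(b) Fix $\Lambda>0$ and $K\ge2\pi$. On the class of $\Lambda$-Lipschitz closed curves of total curvature at most $K$, the minimax mean absolute error for $L(\gamma)$ has order $(\log n/n)^{1/3}$. It is attained by $\hat L$. The constants depend on $\Lambda,K,\sigma$.*

*Proof.* Let $\omega$ be the modulus of continuity of $\gamma$. Take a power of two $m$ with $4\le m\le n$, and choose $j$ with $m_j=m$. Each point of $X^j$ is a mean over a parameter interval of length at most $2/m$. Thus the vertices of any inscribed polygon $P$ can be matched, in order and possibly with repetitions, to points of $X^j$ at distance at most $\omega(3/m)$.

Using only the turning points of $P_u$, we obtain $V(X^j_u)\ge V(P_u)-2b(P_u)\omega(3/m)$. Averaging over $u$ gives
$$L(X^j)\ge L(P)-\kappa(P)\,\omega(3/m),\tag{10}$$
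an inequality of the type studied in [6]. Also, by (8),
$$\mathbf E(L(X^j)-\hat L)_+\le C\sigma\sqrt{m/n}\;r_m(b(X^j)).\tag{11}$$

For (a), fix $P$, choose $m$ large, and let $n\to\infty$. The right side of (11) tends to zero. With (10), this shows that $\mathbf P(\hat L<L(P)-\varepsilon)\to0$ for every $P$ and every $\varepsilon>0$. Since $L(X)\le L(\gamma)$, inequality (7) gives the opposite bound.

For (b), Lemma 1 gives $b(X^j)\le K/\pi$. By (7), (10) and (11),
$$\mathbf E|\hat L-L(\gamma)|\le3K\Lambda/m+C\sigma K\sqrt{m\log m/n}.$$
Take $m$ of order $(n/\log n)^{1/3}$.

For the lower bound, put $w=c_1(\log n/n)^{1/3}$ and $M=\lfloor1/(2w)\rfloor$. Compare the constant curve at the origin with the curves
$$\gamma_a(t)=\big(\Lambda(w-|t-(2a-1)w|)_+,\,0\big),\qquad a=1,\dots,M.$$
They belong to the class and have length $2\Lambda w$. Their sample vectors are orthogonal. For large $n$, their squared norms are at most $3n\Lambda^2w^3\le\frac12\sigma^2\log M$ if $c_1$ is small. The distance (9) tends to zero, so every estimator has risk at least $c\Lambda w$. ∎

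## 5 Extraction of the Most Informative Representation

We now return to the choice of the points themselves. Put $L_k(X)=\max_{|A|\le k}L(A)$. An extraction rule chooses from the data a set $\tilde A$ of at most $k$ indices. Its loss is $L_k(X)-L(\tilde A)$, with both lengths measured on the true contour.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for integers $2\le k\le c_0n$,*
$$\inf_{\tilde A}\sup_X\mathbf E[L_k(X)-L(\tilde A)]\asymp\sigma k\sqrt{\log(en/k)}.$$
*This order is attained by choosing the longest subcontour of the noisy data with at most $k$ points. The lower bound holds already for contours with $L_k(X)=L(X)$.*

*Proof.* Assume $\sigma=1$. Noise changes the length of $A$ by at most $2\sum_{i\in A}|\xi_i|$. The stated rule therefore loses at most $4\max_{|A|=k}\sum_{i\in A}|\xi_i|$. By Jensen's inequality, for $|A|=k$,
$$\Big(\frac1k\sum_{i\in A}|\xi_i|\Big)^2\le4\log\Big(\frac1k\sum_{i=1}^ne^{|\xi_i|^2/4}\Big).$$
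Since $\mathbf Ee^{|\xi_i|^2/4}=2$, the expected loss is at most $8k\sqrt{\log(2n/k)}$.

For the lower bound, put $s=\lfloor k/2\rfloor$, $m=\lfloor n/s\rfloor-1$ and $t^2=\frac12\log m$. Take $s$ disjoint blocks of $m+1$ consecutive indices. Independently in each block, place one uniformly chosen point among the first $m$ at $(t,0)$, and call it a peak. Place all other points at the origin. Then $L_k(X)=L(X)=2st$, and $L(A)$ is at most $2t$ times the number of peaks in $A$.

Let $y_i$ be the first coordinate of $Y_i$, and put $w_i=e^{ty_i-t^2/2}$. The posterior probability that a candidate position $i$ is a peak is $p_i=w_i/\sum_lw_l$, the sum being over the $m$ candidates of its block. At the peak, $\mathbf Ew_i=\sqrt m$. The other $w_l$ are independent, with mean 1 and variance at most $\sqrt m$. By the Markov and Chebyshev inequalities, the true peak has $p_i>1/12$ with probability at most $C/\sqrt m$. This is at most $1/4$ if $c_0$ is small.

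Thus the expected number of peaks with $p_i>1/12$ is at most $s/4$. The expected number of selected peaks with $p_i\le1/12$ is at most $k/12\le s/4$. So any rule selects at most $s/2$ peaks on average, and its expected loss is at least $st\asymp k\sqrt{\log(en/k)}$. ∎

Compare Theorems 2 and 4 on contours with $L_k(X)=L(X)$, for $k\le c_0n$. The unavoidable loss in extraction exceeds the unavoidable error in length by a factor of order $\sqrt{\log n/\log(en/k)}$. The two problems have the same order of difficulty when $k\le n^{1-\delta}$ with fixed $\delta>0$. When $k$ is proportional to $n$, the length can be measured more accurately than any extracted $k$-point representation preserves it.

## 6 Summary and Conclusions

For ordered vertices in independent Gaussian noise of known level, we have determined the best possible balance between informativeness and stability, up to absolute constants. A representation of total curvature $\pi k$ carries the cost $\sigma k\log(en/k)/\sqrt{\log n}$. One estimator balances this cost against the lost length for every contour, and its worst-case error cannot be improved in order for any profile.

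The lower bounds are worst-case statements, and the contours that prove them are thin. Smaller classes, such as smooth contours sampled at constant speed, may allow better accuracy. Exact constants, unknown noise level and the corresponding problem for the measure of informativeness by area are not treated here.
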